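# One Missing Edge Can Cost Ω(n): Limits of Learning-Augmented Reconfiguration for Parallel Bidirectional Optical Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical interconnects often join their nodes through several circuit switches in parallel. For a single switch with $n$ ports and a fixed reconfiguration cost, a recent learning-augmented algorithm is $O(1+\eta\log n)$-competitive when each prediction misses at most $\eta$ edges of an offline target. We determine how far this smoothness extends to $b$ parallel switches with bidirectional links. For every fixed $b\ge3$, one missing edge forces a ratio of $\Omega(n)$ on every randomized algorithm, which is the order achievable with no predictions at all. For $b=2$ and $1\le\eta\le n/2$, the optimal ratio is $\Theta(n)$ for deterministic algorithms and $\Theta(\eta\log(n/\eta))$ for randomized ones. If errors are counted switch by switch and $b\ge3$ is fixed, the optimal deterministic ratio grows exponentially in the error until it reaches $\Theta(n)$, while the randomized ratio grows linearly. One spare switch, or a bipartite network, restores a ratio of $4+10b\eta$.

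## 1 Introduction

An optical circuit switch carries traffic along a matching of its ports, and changing that matching interrupts the network. Since one matching gives each node only one optical neighbor, many data center designs use several switches side by side (Mellette et al., 2017; Hanauer et al., 2022; Liang et al., 2026). A set of node pairs can be served by $b$ switches exactly when it is $b$-edge-colorable.

Anonymous (2027) showed that predictions help considerably with one switch. In their model, a request outside the matching costs $1$ and a reconfiguration costs $\alpha$. Without predictions, the optimal competitive ratio is $\Theta(n)$. Their deterministic algorithm PRED is $4$-consistent, $O(n\log n)$-robust and *smooth*: its ratio is $O(1+\eta\log n)$ when the predicted matching misses $\eta$ edges of an offline target. Smoothness is what makes an imperfect predictor useful.

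### 1.1 The Crux with Several Switches: Making Room for One Edge

With one switch, a missing edge conflicts with at most two predicted edges, both at its endpoints. With several switches and bidirectional links, conflicts can lie anywhere in the network. We therefore ask: *Does an almost correct prediction still help when there is more than one switch?*

### 1.2 Contributions

Our main result is that smoothness is impossible from three switches on. For fixed $b\ge3$, every randomized algorithm has ratio $\Omega(n)$ already at $\eta=1$ (Theorem 2). This holds even if the prediction never changes and the algorithm knows which edge is missing. For deterministic algorithms two switches suffice, and the bound is $\Omega(bn)$ whenever $n\ge 2b+1$ (Theorem 3). An algorithm that ignores predictions achieves $O(bn)$ (Theorem 1).

We then examine two stricter error measures. The *two-sided error* $\delta$ also counts predicted edges outside the target. The *per-switch error* $\lambda$ also counts edges predicted on the wrong switch. Both restore smoothness for randomized algorithms. Deterministic algorithms still have ratio $\Omega(n)$ at $\delta=2$ and, for fixed $b\ge3$, at $\lambda=O(\log n)$ (Theorem 4). The algorithms of Section 5 complete the following table.

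| Error | Switches | Deterministic | Randomized |
|---|---|---|---|
| $1\le\eta\le n/2$ | $b=2$ | $\Theta(n)$ | $\Theta(\eta\log(n/\eta))$ |
| $1\le\eta\le n/2$ | $b\ge3$ | $\Theta(n)$ | $\Theta(n)$ |
| $2\le\delta\le n/2$ | $b\ge2$ | $\Theta(n)$ | $\Theta(\delta\log(n/\delta))$ |
| $1\le\lambda\le n/2$ | $b\ge3$ | $\Theta(\min\{2^{\Theta(\lambda)},n\})$ | $\Theta(\lambda)$ |

*Table 1: Optimal competitive ratios for fixed $b$ and large $n$, with no restriction on running time.*

Finally, the dependence on $n$ disappears if the algorithm has one more switch than the optimum, or if the network is bipartite (Theorem 6).

### 1.3 Challenge

With two switches, a missing edge may close a long odd cycle, and the algorithm must guess which edge of the cycle to give up. This is a paging instance. It defeats deterministic algorithms, but costs randomized ones only a logarithmic factor.

A linear randomized bound needs one edge to create linearly many *independent* conflicts in a graph that was colorable before. Resolving one conflict must not create slack that resolves the next. We obtain this from a chain of fragments of the Petersen graph (Lemma 3). The missing edge forces two colors to be equal. This equality travels along the whole chain and creates a separate binary choice in every cell.

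## 2 Model

There are $n$ nodes and $b$ switches. As in Anonymous (2027), links are bidirectional and any two nodes may be connected. A *configuration* is a tuple $C=(C_1,\dots,C_b)$ of matchings of the complete graph, not necessarily perfect. We also write $C$ for their union. An edge set is *feasible* if it is such a union, that is, if it has a proper edge coloring with $b$ colors. Feasible sets have at most $bn/2$ edges.

Requests are edges and arrive one at a time. The costs are:

1. A request in the current configuration costs $0$.
2. Any other request is a *miss* and costs $1$.
3. Changing the configuration between requests costs $\alpha>1$.

Charging $\alpha$ for each changed switch instead would multiply the cost of any schedule by at most $b$. Table 1 therefore holds for that variant too.

**Prediction Model.** We extend the superphases and the error function of Anonymous (2027). Let $\beta=\lceil\alpha/3\rceil$. Then $\beta\le\alpha\le3\beta$ and $\beta<\lceil\alpha\rceil$.

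**Definition 1 (Superphase and Target).** *The input is cut into consecutive superphases. A superphase ends as soon as every feasible set misses at least $\beta$ of its requests. Its target $F$ is a feasible set of requested edges with the fewest misses in that superphase.*

The target has exactly $\beta$ misses, or fewer if the superphase is the last one and is incomplete. Our upper bounds hold for any choice among tied targets. In our lower bounds the target is unique.

Before each superphase, the algorithm receives a predicted configuration $P=(P_1,\dots,P_b)$ and may reconfigure. The predictor in each of our lower bounds always gives the same answer, so additional queries would not help.

**Definition 2 (Error Functions).** *The errors of a superphase are*
$$\eta=|F\setminus P|,\qquad \delta=|F\triangle P|,\qquad \lambda=\min\sum_{i=1}^b|F_i\setminus P_i|,$$
*where the minimum is over all partitions of $F$ into matchings $F_1,\dots,F_b$.*

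We have $\eta\le\delta$ and $\eta\le\lambda$. For $b=1$, both $\eta$ and $\lambda$ are the error of Anonymous (2027), with unrequested edges left out of the target.

**Competitive Analysis.** Requests and predictions are fixed in advance by an oblivious adversary. An algorithm is *$c$-competitive at a given error bound* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}+c_0$ on all inputs whose superphases all obey that bound. The constant $c_0$ may depend on $n$, $b$ and $\alpha$. *Consistency* is the ratio at $\eta=0$, and *robustness* is the ratio with no bound. Our lower bounds allow the algorithm to know the error bound. Our algorithms do not use it.

In a complete superphase, OPT either reconfigures between two of its requests or misses at least $\beta$ of them. It pays at least $\beta$ in both cases. An algorithm with expected cost at most $c\beta$ per superphase is thus $c$-competitive.

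**Preliminaries and Notation.** All colorings are proper edge colorings. A color is *free* at a node if no incident edge has it. We write $H(q)=\sum_{j=1}^q1/j$. A simple graph of maximum degree at most $b$ has a $(b+1)$-coloring (Vizing, 1964), and it has a $b$-coloring if it is bipartite (Kőnig, 1916).

A *bead* is $K_{b,b}$ minus one edge $u\bar u$, and $u,\bar u$ are its *ends*. In a $b$-coloring of a bead, each color is free at an even number of nodes. Only the ends have a free color, one each. Hence **the same color is free at both ends**. By permuting colors, we can choose which one.

## 3 Online Algorithms Without Predictions

We first establish the baseline against which predictions should be measured. Call an edge *marked* once it has been requested $\beta+1$ times in the current superphase. Every marked edge belongs to $F$, so the marked edges always form a feasible set.

**Algorithm 1** MARK, for one superphase

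```
unmark all edges and reconfigure to P
for each request do
    serve it and update the marks
    if a marked edge is outside the current configuration then
        move to a configuration that contains all marked edges
```

**Lemma 1.** *If at most $m$ edges of $F$ are ever absent from the configuration of MARK during a superphase, then MARK pays at most $(4+5m)\beta$ in it.*

*Proof.* The first reconfiguration and the requests outside $F$ cost at most $\alpha+\beta\le4\beta$. Each of the $m$ edges causes at most $\beta+1$ misses and one reconfiguration, since it is kept once marked. This costs at most $\alpha+\beta+1\le5\beta$. ∎

Since $m\le bn/2$, we obtain the following.

**Theorem 1.** *MARK is $(4+5bn/2)$-competitive for arbitrary predictions, and in particular when run with $P=\emptyset$.*

## 4 Lower Bounds for Learning-Augmented Algorithms

Our inputs consist of *rounds*. A round is specified by nonempty feasible sets $Q_1\subseteq\dots\subseteq Q_m$ and a *closing edge* $z$ such that $Q_m+z$ is infeasible. For $j=1,\dots,m$, *batch* $j$ requests each edge of $Q_j$ exactly $\lceil\alpha\rceil$ times. Then $z$ is requested $\beta$ times. An algorithm *fails* batch $j$ if the configuration serving its first request does not contain $Q_j$.

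**Lemma 2.** *In a sequence of rounds, each round is one superphase, with unique target $Q_m$. If, on arbitrarily long and possibly random sequences of rounds, an algorithm fails at least $f$ batches per round in expectation, then its ratio on these inputs is at least $f/2$.*

*Proof.* Before the last request of the round, $Q_m$ has fewer than $\beta$ misses, and afterwards it has exactly $\beta$. Every other feasible subset of $Q_m+z$ omits an edge of $Q_m$, and so has at least $\lceil\alpha\rceil>\beta$ misses. This proves the first claim.

By moving to $Q_m$ before each round, OPT pays at most $\alpha+\beta\le2\alpha$ per round. In a failed batch, the algorithm either reconfigures between two requests of the batch or misses at least $\lceil\alpha\rceil$ of them. It therefore pays at least $f\alpha$ per round in expectation. The additive constant becomes negligible as the number of rounds grows. ∎

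### 4.1 Three Switches and One Missing Edge

We now state our main result.

**Theorem 2 (No Smoothness).** *Let $b\ge3$ and $n\ge16b+1$. At $\eta\le1$, every randomized algorithm has competitive ratio at least*
$$\frac14\left\lfloor\frac{n-2b}{14b+1}\right\rfloor .$$

The theorem follows from a graph in which one edge activates many independent conflicts.

**Lemma 3.** *For $b\ge3$ and $k\ge1$, there is a simple graph on $2b+(14b+1)k$ nodes whose edges consist of a backbone $R$, an edge $e$, and edges $x_1,y_1,\dots,x_k,y_k$, such that:*

1. *$R\cup\{x_1,y_1,\dots,x_k,y_k\}$ is feasible.*
2. *$R\cup\{e,z_1,\dots,z_k\}$ is feasible for all choices $z_j\in\{x_j,y_j\}$.*
3. *$R\cup\{e,x_j,y_j\}$ is infeasible for every $j$.*

*Proof of Theorem 2.* Take the largest $k$ for which the graph fits on $n$ nodes. The prediction is always the set in property 1. In each round, draw every $z_j\in\{x_j,y_j\}$ uniformly and independently, and let $Q_j=R\cup\{e,z_1,\dots,z_j\}$. The closing edge is the member of $\{x_k,y_k\}$ other than $z_k$. By properties 2 and 3, this is a round. Its target satisfies $F\setminus P=\{e\}$.

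The configuration serving the first request of batch $j$ is independent of $z_j$. By property 3, it contains at most one of the two possible sets $Q_j$. Each batch thus fails with probability at least $1/2$, and Lemma 2 gives the ratio $k/4$. ∎

For $b=3$, the block used below is the Petersen graph minus a three-node path, known from Loupekine's snarks and as the inverting component of Holyer (1981). Thickening a matching of the Petersen graph and substituting $K_{b,b-1}$ for nodes are ideas of Meredith (1973). We prove every property that we use.

*Proof of Lemma 3.* We first build a multigraph. A *thick* edge consists of $b-2$ parallel edges, and a *thin* edge is a single edge.

**Construction.** A *block* has nodes $v_0,\dots,v_6$, with

- thin edges $v_1v_2,\ v_2v_3,\ v_3v_4,\ v_5v_6,\ v_0v_6$;
- thick edges $v_4v_5,\ v_1v_6,\ v_0v_3$.

A *cell* consists of a block, a second block on nodes $v'_0,\dots,v'_6$, a thick edge $v_2v_2'$, a thin edge $v_5v_5'$, and a node $w$ with thin edges $x=wv_0$ and $y=wv'_0$.

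Take $k$ cells, and let $x_j,y_j$ be the edges $x,y$ of cell $j$. For $j<k$, join $v'_1$ and $v'_4$ of cell $j$ by thin *links* to $v_1$ and $v_4$ of cell $j+1$, respectively. Finally, add a bead with ends $u,\bar u$, and attach it to the first cell by thin edges $e=uv_1$ and $\bar uv_4$. The backbone $R$ contains all edges other than $e$ and the $x_j,y_j$.

**Property 3.** Fix a $b$-coloring of $R+e$ and consider one cell. Let $c_{ij}$ be the color of the thin edge $v_iv_j$, and let $D$ be the color of $v_5v'_5$. Each of $v_1,v_4,v_0$ meets exactly $b-1$ edges of its block. Let $A,B,T$, respectively, be the one color that those edges do not use. Define $c'_{ij},A',B',T'$ likewise in the second block. We claim that
$$A=B\quad\Longrightarrow\quad A'=B'\ \text{ and }\ T=T'. \tag{$*$}$$

A thick edge leaves the same two colors available at both of its endpoints. This gives the following equalities of two-element sets:
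$$\{c_{12},A\}=\{c_{56},c_{06}\}, \tag{1}$$
$$\{c_{34},B\}=\{c_{56},D\}, \tag{2}$$
$$\{c_{06},T\}=\{c_{23},c_{34}\}, \tag{3}$$
$$\{c_{12},c_{23}\}=\{c'_{12},c'_{23}\}. \tag{4}$$
Equations (1)–(3) also hold in the second block, with the same $D$.

Every color occurs an even number of times among the twelve entries of (1)–(3). The entries $c_{34},c_{56},c_{06}$ appear twice each. Hence every color occurs an even number of times among $c_{12},c_{23},A,B,D,T$. Since $c_{12}\ne c_{23}$,
$$A=B\quad\Longrightarrow\quad\{D,T\}=\{c_{12},c_{23}\}. \tag{5}$$

Suppose that $A=B$. By (4) and (5), $D\in\{c'_{12},c'_{23}\}$. We apply (1)–(3) in the second block.

- **Case $D=c'_{12}$.** As $c'_{56}\ne D$, equation (1) gives $c'_{56}=A'$ and $c'_{06}=D$. As $c'_{23}\ne c'_{12}=D$, equation (3) gives $c'_{34}=D$. Then (2) gives $B'=c'_{56}=A'$.
- **Case $D=c'_{23}$.** As $c'_{34}\ne c'_{23}=D$, equation (2) gives $c'_{34}=c'_{56}$ and $B'=D$. As $c'_{06}\ne c'_{56}=c'_{34}$, equation (3) gives $c'_{06}=c'_{23}=D$. As $c'_{12}\ne c'_{23}=D$, equation (1) gives $A'=D=B'$.

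In both cases $A'=B'$. Applying (5) to both blocks and using (4) gives $\{D,T'\}=\{D,T\}$. Thus $T=T'$, which proves $(*)$.

The bead forces $e$ and $\bar uv_4$ to have the same color, so $A=B$ in the first cell. The links force the pair $(A,B)$ of each later cell to equal the pair $(A',B')$ of its predecessor. By induction, $T=T'$ in every cell. Thus $x_j$ and $y_j$ would need the same color, although they share a node.

**Properties 1 and 2.** The thick edges form a matching. Use colors $4,\dots,b$ on each of them, which leaves one copy of each thick edge to color. Consider the following two colorings of a block and its cell edges. In each row, every node sees each of the colors $1,2,3$ once, counting $A,B,T$ at $v_1,v_4,v_0$.

| | $v_1v_2$ | $v_2v_3$ | $v_3v_4$ | $v_4v_5$ | $v_5v_6$ | $v_1v_6$ | $v_0v_3$ | $v_0v_6$ | $v_2v'_2$ | $v_5v'_5$ | $A$ | $B$ | $T$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
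| I | 2 | 3 | 2 | 3 | 1 | 3 | 1 | 2 | 1 | 2 | 1 | 1 | 3 |
| II | 2 | 3 | 1 | 3 | 2 | 3 | 2 | 1 | 1 | 1 | 1 | 2 | 3 |

For property 2, use row I on all blocks. Give color $1$ to the links and to both edges leaving the bead, and give color $3$ to each $z_j$. Color the bead so that $1$ is free at its ends.

For property 1, let row III be row II with colors $2$ and $3$ exchanged. It agrees with row II on $v_2v_2'$ and $v_5v_5'$, and it has $(A,B,T)=(1,3,2)$. Use rows II and III on the first and second block of each odd cell, and rows III and II in each even cell. Linked blocks then use the same row, so the links can be colored. In every cell $\{T,T'\}=\{2,3\}$, so both $x_j$ and $y_j$ can be colored. Give $\bar uv_4$ color $2$ and color the bead accordingly.

**Removing parallel edges.** In each cell, the seven nodes $v_2,v_3,v_5,v_6,v'_3,v'_5,v'_6$ have degree $b$ in $R$, and together they touch every thick edge. Replace each of them by a copy of $K_{b,b-1}$, attaching its $b$ edges to distinct nodes of the larger side.

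In a $b$-coloring, every node of the smaller side sees all colors. Each color therefore covers $b-1$ nodes of the larger side inside the copy, so the $b$ attached edges have distinct colors. Conversely, any distinct colors on these edges extend to the copy: color $K_{b,b}$, delete one node, and permute the colors. The replacement thus preserves all three properties. The resulting graph is simple, and each cell has $8+7(2b-1)=14b+1$ nodes. ∎

### 4.2 Two Switches and Two-Sided Errors

The prediction in Theorem 2 contains $k$ edges outside the target. Against deterministic algorithms, one such edge is enough.

**Theorem 3.** *Let $b\ge2$, and let $s,t\ge1$ be integers with $s(2bt+1)\le n$.*

1. *At $\eta\le1$ and $\delta\le2$, every deterministic algorithm has ratio at least $(b^2t-1)/2$.*
2. *At $\eta\le s$, $\delta\le2s$ and $\lambda\le sb^2t$, every randomized algorithm has ratio at least $s(H(b^2t)-1)/2$.*

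For a given $s\le n/(2b+1)$, the largest admissible $t$ satisfies $n/s<2b(t+1)+1\le5bt$. Hence $b^2t\ge\max\{4,bn/(5s)\}$. Part 1 with $s=1$ therefore gives $\Omega(bn)$, which matches Theorem 1 in both parameters. Part 2 gives $\Omega(s\log(bn/s))$. The proof is in Appendix A.1.

### 4.3 Errors Counted per Switch

In the previous examples, reaching the target may require moving many predicted edges to other switches. A small value of $\lambda$ rules this out. It does not reveal which short repair is the right one, however, and there can be exponentially many.

**Theorem 4.** *Let $b\ge3$, let $h\ge1$ be an integer, and let $n\ge6\cdot2^h+2b$. At $\eta\le1$, $\delta\le2$ and $\lambda\le7h$, every deterministic algorithm has ratio at least $(2^h-1)/2$.*

For fixed $b$, this is $\Omega(\min\{2^{\lambda/7},n\})$. The proof is in Appendix A.2.

## 5 Matching Learning-Augmented Algorithms

We now show that the lower bounds are of the right order. We make no claim of polynomial running time, as even testing feasibility is NP-complete for $b=3$ (Holyer, 1981).

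Our randomized algorithm MIX treats each way of repairing the prediction as an *expert*. Let $N$ be the set of marked edges outside $P$. An expert maps $N$ to a feasible set, and maps $N=\emptyset$ to $P$. MIX chooses among experts by the shrinking dartboard rule of Geulen et al. (2010). Appendix A.3 specifies the experts and their initial weights.

**Algorithm 2** MIX, for one superphase, with $\varepsilon=1/(2\alpha)$

```
reset the marks and the weights, and reconfigure to P
draw an expert with probability proportional to its weight
for each request do
    serve it
    multiply by 1 − ε the weight of every expert that missed it
    if the current expert missed it then
        with probability ε, redraw an expert from the new weights
    update N, and reconfigure if the set of the current expert
        differs from the current edge set
```

Let $g(x)=x(1+\ln(bn/x))$, with $g(0)=0$. This function is increasing and concave on $[0,bn]$, an interval that contains all possible errors.

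**Theorem 5 (Randomized Smoothness).** *For $b\ge2$, MIX is $4$-consistent and $O(bn)$-robust. Its ratio is simultaneously $O(1+g(\delta))$ and $O(1+b\lambda)$. For $b=2$, it is also $O(1+g(\eta))$.*

**Theorem 6 (Deterministic Smoothness).** *Let $b\ge2$. The configurations of MARK can be chosen to obtain either of the following guarantees.*

1. *It is $(4+15\lambda b^{3\lambda})$-competitive.*
2. *It is $(4+10b\eta)$-competitive if it may use $b+1$ switches, while OPT, superphases and predictions are defined for $b$ switches. No spare switch is needed if all requested and predicted edges cross a fixed bipartition.*

The proofs are in Appendices A.3 and A.4.

These results give Table 1. The upper bounds are Theorems 1, 5 and 6(1), and the lower bounds are Theorems 2–4. In Theorem 3(2), take $s=\eta$ or $s=\lfloor\delta/2\rfloor$ with the largest admissible $t$, or take $s=\lfloor\lambda/b^2\rfloor$ with $t=1$. In each case, first cap $s$ at $\lfloor n/(2b+1)\rfloor$. When $\lambda<b^2$, the trivial lower bound of $1$ suffices.

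## 6 Related Work

**Online Algorithms with Predictions.** Consistency and robustness go back to Lykouris & Vassilvitskii (2021). Our starting point is Anonymous (2027), from which we take the cost model, the superphases and the error $\eta$. Their theorems concern one switch, and our results do not contradict them. Azar et al. (2022) showed that two errors can make predictions useless for online metric matching, a different problem in which decisions are irrevocable. Antoniadis et al. (2023) treat general metrical task systems and measure error by the distance between states. With a fixed reconfiguration cost, that distance does not distinguish one wrong edge from many. The use of expert algorithms for such systems is due to Blum & Burch (2000).

**Online Reconfiguration with Several Switches.** Bienkowski et al. (2020; 2022) model $b$ switches by a degree bound and pay per changed edge. They obtain ratios $\Theta(b)$ and $\Theta(\log b)$ for deterministic and randomized algorithms. A degree bound has none of the obstructions that we use. Hanauer et al. (2022; 2023) keep the edge-coloring constraint and study static and dynamic optimization.

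The closest lower bounds are those of Sadeh & Kaplan (2024). They cache the edges of a bipartite graph in $b$ matchings, without predictions, and pay for each inserted or recolored edge. They show that the ratio must grow with $n$ and that extra matchings help. Their bounds come from the price of recoloring long chains of gadgets. In our model, recoloring everything costs the same as moving one edge, and the bipartite case is smooth. To our knowledge, no earlier work bounds the ratio for several switches in terms of mispredicted edges.

**Edge Coloring and Paging.** Besides the constructions of Holyer (1981) and Meredith (1973) credited above, Leven & Galil (1983) extended Holyer's hardness result to all degrees $b\ge3$. The graphs for Theorems 3 and 4 use the classical fact that subdividing one edge of a $b$-regular graph of even order, with $b\ge2$, makes it not $b$-colorable. The adversaries on these graphs are the paging adversaries of Sleator & Tarjan (1985) and Fiat et al. (1991).

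## 7 Conclusions

With bidirectional links, a guarantee of the form $O(1+\eta\log n)$ extends from one switch to two only with randomization, and it does not extend to three. A randomized algorithm recovers smoothness if the predictor also avoids unnecessary edges or assigns edges to the right switches. A deterministic algorithm recovers it with one spare switch.

Our randomized bounds are tight for fixed $b$ only. For growing $b$, the optimal randomized ratio at $\eta=1$ lies between $\Omega(n/b)$ and $O(bn)$, and we leave its order open.

## A Deferred Proofs

### A.1 Proof of Theorem 3

We first isolate the deterministic adversary, which we also use for Theorem 4.

**Lemma 4.** *Let $K$ be infeasible, let $e\in K$, and let $Z\subseteq K-e$ have $q\ge2$ edges. Suppose that $K-z$ is feasible for every $z\in Z+e$. Then every deterministic algorithm has ratio at least $(q-1)/2$ on inputs whose prediction is any fixed coloring of $K-e$ and whose targets have the form $K-z$ with $z\in Z$.*

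*Proof.* In each round, let $Q_0=K\setminus Z$. For $j=1,\dots,q-1$, let $C$ be the configuration that will serve the next request. It is determined by the past, and it does not contain $K$. Hence some $z_j\in Z\setminus Q_{j-1}$ satisfies $Q_{j-1}+z_j\not\subseteq C$. Set $Q_j=Q_{j-1}+z_j$. The remaining edge of $Z$ closes the round. All $q-1$ batches fail, and Lemma 2 applies. ∎

*Proof of Theorem 3.* A *necklace* $K$ consists of a node $w$, beads with ends $u_i,\bar u_i$ for $i=1,\dots,t$, and the links
$$wu_1,\ \bar u_1u_2,\ \dots,\ \bar u_{t-1}u_t,\ \bar u_tw .$$
It has $2bt+1$ nodes and $b^2t+1$ edges. A matching contains at most $bt$ of these edges, so $K$ is infeasible.

We show that $K-z$ is feasible for every edge $z$. In the order above, give color $1$ to the links before $z$ and color $2$ to the links after it. The remaining links at each intact bead have a single color, so that bead can be colored. This finishes the case where $z$ is a link.

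Suppose that $z$ lies in a bead with ends $u,\bar u$. Choose a Hamiltonian cycle of $K_{b,b}$ through $u\bar u$ and $z$. The edges outside this cycle form a $(b-2)$-regular bipartite graph, which we color with $3,\dots,b$. Deleting $u\bar u$ and $z$ splits the cycle into two paths, possibly trivial, one starting at $u$ and the other at $\bar u$. Color them alternately with $1$ and $2$, starting with $2$ at $u$ and with $1$ at $\bar u$. This is compatible with the links.

Part 1 now follows from Lemma 4, with any edge $e$ and $Z=K-e$.

For part 2, let $q=b^2t$. Take $s$ node-disjoint necklaces and fix an edge $e_i$ in each. Always predict their union minus $\{e_1,\dots,e_s\}$. In each round, start from $Q_0=\{e_1,\dots,e_s\}$ and process the necklaces in turn. In each necklace, add $q-1$ of its $q$ other edges in uniformly random order, one per batch. Any edge left over closes the round. The errors are $\eta=s$, $\delta=2s$ and $\lambda\le|F|=sq$.

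Suppose that $j\ge2$ edges of the current necklace have not yet been added. The algorithm's configuration omits some edge of this necklace. That edge has either been added already or is added next with probability $1/j$. The expected number of failed batches is thus at least $s\sum_{j=2}^q1/j$, and Lemma 2 applies. ∎

### A.2 Proof of Theorem 4

*Proof.* A *wire* of depth $0$ from $o$ to $o'$ is the edge $oo'$, called a *leaf*. A wire of depth $h\ge1$ from $o$ to $o'$ consists of

- a hexagon $u\,\bar a_1\,a_2\,\bar u\,a_1\,\bar a_2$ on six new nodes;
- the edges $ou$ and $\bar uo'$;
- for $i=1,2$, a wire of depth $h-1$ from $\bar a_i$ to $a_i$.

It has $2^h$ leaves and $6(2^h-1)$ inner nodes, each of degree $3$. Its *standard coloring* alternates $2$ and $3$ on every hexagon and gives color $1$ to all other edges.

**Claim.** *For each leaf $z$, the wire minus $z$ has a $3$-coloring that differs from the standard one on at most $7h$ edges, in which any edge at $o$ has color $2$ and any edge at $o'$ has color $1$.*

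For $h=0$, no edge remains. For $h\ge1$, let $z$ lie in the subwire from $\bar a_i$ to $a_i$. Exchange the two colors on the top hexagon if necessary, so that $u\bar a_i$ has color $2$. Then recolor $ou$ with $2$ and $u\bar a_i$ with $1$. The hexagon edges at $\bar a_i$ now have colors $1$ and $3$, and those at $a_i$ have colors $2$ and $3$. We can therefore apply the claim to this subwire and leave the other one unchanged. At most seven edges changed at the top level, which proves the claim.

Take a wire of depth $h$ and identify $o$ and $o'$ into one node $w$. Add $\lceil b/3\rceil$ disjoint copies of $K_{3,3}$, each with a fixed $3$-coloring. Let $2m$ be the number of nodes other than $w$. Then $m\ge b$ and $2m+1\le6\cdot2^h+2b\le n$.

Replacing the path $uw\bar u$ by an edge $u\bar u$ would give a simple cubic bipartite graph with $m$ nodes per side, where barred and unbarred nodes lie on opposite sides. The bipartite complement of that graph is $(m-3)$-regular, so it contains $b-3$ disjoint perfect matchings. Add these matchings to our graph, with colors $4,\dots,b$, and call the result $K$. It has $2m+1$ nodes and $bm+1$ edges, so it is infeasible.

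Let $e=wu$, and predict $K-e$ with the standard coloring on the wire and the fixed colors elsewhere. For every leaf $z$, the claim gives a coloring of $K-z$ in which at most $7h$ edges, including $e$, receive a color that the prediction does not give them. Hence $\lambda\le7h$. Lemma 4, with $Z$ the set of leaves, completes the proof. ∎

### A.3 Proof of Theorem 5

For a configuration $C$, let $\Gamma(C)=\bigcup_i(C_i\triangle P_i)$ and $\operatorname{dist}(C)=\sum_i|C_i\triangle P_i|$. To *revert* a set of edges is to make each $C_i$ agree with $P_i$ on that set.

**Lemma 5.** *(a) Reverting a connected component of $\Gamma(C)$ yields a configuration. (b) There is a configuration $C^*$ with $F\subseteq C^*\subseteq P\cup F$ and $\operatorname{dist}(C^*)\le3\lambda$.*

*Proof.* (a) At a node of the component, the result agrees with $P$ on all incident edges. At any other node, it agrees with $C$. Each color class is therefore a matching.

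(b) Take a partition of $F$ attaining $\lambda$. Insert each edge of $F_i\setminus P_i$ into $P_i$ and delete the at most two edges of $P_i$ adjacent to it. No deleted edge is in $F_i$, since $F_i$ is a matching. ∎

*Proof of Theorem 5.* Fix a superphase. The set $N$ is always contained in $F\setminus P$ and does not depend on the random choices of MIX.

**The experts.** We use two families. In both, an expert holds $P$ if $N=\emptyset$ or if the set described below is infeasible.

- For each $D\subseteq P$, one expert holds $(P\setminus D)\cup N$. Its initial weight is $2^{-|D|-2}\big/\binom{|P|}{|D|}$.
- For each labeling of the edges of $P$ by *idle*, *keep* and *drop*, one expert forms the graph consisting of $N$ and the non-idle edges. It holds $P\cup N$ minus the *drop* edges in those components of this graph that contain an edge of $N$. Its initial weight is $3^{-|P|}/2$.

The initial weights sum to at most $1$. Call an expert *good* if its set contains $N\cup(F\cap P)$ throughout the superphase. A good expert has at most $L=\beta+\eta(\beta+1)$ misses. Let $\pi$ be the total initial weight of the good experts.

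**The cost in terms of $\pi$.** We recall the analysis of the shrinking dartboard rule. At all times, MIX follows an expert of weight $\omega$ with probability $\omega/W$, where $W$ is the total weight. Indeed, if a request changes these values to $\omega'$ and $W'$, the new probability is
$$\frac{\omega'}{W}+\Bigl(1-\frac{W'}{W}\Bigr)\frac{\omega'}{W'}=\frac{\omega'}{W'} .$$
If MIX misses this request with probability $p$, then $W'=W(1-\varepsilon p)$. Let $X$ be its expected number of misses. Since $\varepsilon\le1/2$,
$$\exp(-\varepsilon X)\ \ge\ W_{\mathrm{final}}\ \ge\ \pi(1-\varepsilon)^L\ \ge\ \pi\exp(-2\varepsilon L).$$
Thus $X\le2\alpha\ln(1/\pi)+2L$. Redraws cost at most $\alpha\varepsilon X=X/2$ in expectation. All other reconfigurations occur at the start or when $N$ grows. The expected cost is therefore at most
$$\alpha(1+\eta)+\tfrac32X=O\bigl(1+\eta+\ln(1/\pi)\bigr)\cdot\beta. \tag{6}$$

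**Two-sided error.** Call $D\subseteq P\setminus F$ a *repair* if $(P\setminus D)\cup F$ is feasible. The expert of a repair is good. The bound $\ln\binom{|P|}{d}\le g(d)$, together with $d\le g(d)$, gives
$$\ln(1/\pi)=O\bigl(1+g(|D|)\bigr). \tag{7}$$
The set $P\setminus F$ is a repair of size at most $\delta$, and $\eta\le\delta\le g(\delta)$. By (6) and (7), the ratio is $O(1+g(\delta))$. Robustness follows from $g(\delta)\le bn$.

**Two switches.** For $b=2$, a set is feasible exactly when it has maximum degree at most $2$ and no odd cycle. In $P\cup F$, the total excess of the degrees over $2$ is at most $2\eta$. Every node of degree above $2$ meets an edge of $P\setminus F$. Deleting at most $2\eta$ such edges therefore leaves maximum degree at most $2$.

The remaining odd cycles are disjoint. Each contains an edge of $F\setminus P$, because $P$ is feasible, and an edge of $P\setminus F$, because $F$ is feasible. There are thus at most $\eta$ of them, and we delete one edge of $P\setminus F$ from each. This gives a repair $D$ with $|D|\le3\eta$. Monotonicity and concavity give $g(|D|)\le3g(\eta)$, so the ratio is $O(1+g(\eta))$.

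**Per-switch error.** Take $C^*$ from Lemma 5 and let $\Gamma^*=\Gamma(C^*)$. Label an edge of $P$ *idle* if it is outside $\Gamma^*$, *drop* if it is outside $C^*$, and *keep* otherwise.

The expert of this labeling is good. To see this, delete from $C^*$ the edges outside $P\cup N$. The difference graph of the result is $\Gamma^*\cap(P\cup N)$, which consists of $N$ and the non-idle edges. Revert its components that contain no edge of $N$. By Lemma 5(a), we obtain a configuration. Its edge set is exactly the set described for this expert, and it contains $N\cup(F\cap P)$.

At most $6b\lambda$ edges of $P$ touch a node of $\Gamma^*$. Every labeling that agrees with ours on these edges has the same components containing edges of $N$, so its expert is also good. Hence $\pi\ge3^{-6b\lambda}/2$, and (6) gives the ratio $O(1+b\lambda)$.

**Consistency.** If $\eta=0$, then $N$ stays empty and every expert holds $P\supseteq F$. MIX pays at most $\alpha+\beta\le4\beta$. ∎

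### A.4 Proof of Theorem 6

*Proof of part 1.* Among the configurations containing all marked edges, MARK chooses a configuration $C$ minimizing $\operatorname{dist}(C)$. By Lemma 5(b), $\Gamma(C)$ has at most $3\lambda$ edges.

Minimality has two consequences. First, every edge of $\Gamma(C)\setminus P$ is marked, since otherwise we could delete it. These edges therefore lie in $F\setminus P$. Second, every component of $\Gamma(C)$ contains an edge outside $P$, since otherwise we could revert the component without losing a marked edge.

Let $f\in P\setminus C$, so that $f\in\Gamma(C)$. Take a shortest path in $\Gamma(C)$ from the endpoints of $\Gamma(C)\setminus P$ to an endpoint of $f$, and append $f$. The resulting path lies in $P$, has fewer than $3\lambda$ edges, and starts at one of the at most $2\lambda$ endpoints of $F\setminus P$.

At most $\sum_{j=1}^{3\lambda-1}b^j\le b^{3\lambda}$ such paths start at any node, and this family of paths does not depend on $C$. Over the whole superphase, at most $\lambda+2\lambda b^{3\lambda}\le3\lambda b^{3\lambda}$ edges of $F$ are thus ever absent. Lemma 1 gives the claim. ∎

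*Proof of part 2.* Let $U$ be the set of endpoints of marked edges outside $P$. When it reconfigures, MARK takes all marked edges and all edges of $P$ with no endpoint in $U$.

At a node of $U$, all chosen edges belong to $F$. At any other node, all chosen edges belong to $P$. The chosen set therefore has maximum degree at most $b$. It fits on $b+1$ switches by Vizing's theorem, and on $b$ switches in the bipartite case by Kőnig's theorem.

Every edge of $F$ that is ever absent touches one of the at most $2\eta$ endpoints of $F\setminus P$. There are at most $2b\eta$ such edges, and Lemma 1 gives the ratio $4+10b\eta$. ∎
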